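# When Does Hyperedge Filling Help? A Sharp Affinity Threshold for Node Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperedge filling trains node representations by hiding one member of a hyperedge and predicting it from the others. Kim et al. (2024) proved that a gradient step on this task improves node classification in a Gaussian model, provided that the features of the other members point toward the correct class. When they point the other way, the step lowers accuracy, so its net effect remained undetermined. We remove the condition. For every feature dimension, step size and hyperedge size $S$, and with at least $10S^2$ nodes per class, there is a single affinity threshold: the step strictly improves expected accuracy above it and strictly reduces it below. The result holds for the exact softmax update on a finite hypergraph. We locate the threshold in three regimes and find a phase transition for large hyperedges. Finally, we show that the error decays exponentially in the number of hyperedges filled, and that it approaches the optimal local error as the hyperedges grow.

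## 1 Introduction

Co-authors of a paper and items in a shopping basket interact as groups, and a hypergraph records each such group as a hyperedge. Since node labels are often scarce, it is natural to draw supervision from the hyperedges themselves. *Hyperedge filling*, the task behind HypeBoy (Kim et al., 2024), does so by asking which node completes a partially observed hyperedge, called the query.

The theoretical support for this task consists of two results of Kim et al. (2024). Their Theorem 1 shows that a filling step improves accuracy if the summed query feature lies on the correct side of the decision boundary. Their Theorem 2 shows that this event has probability at least $1/2$, and that the probability grows with the tendency of hyperedges to stay within one class.

These results do not weigh the gain on that event against the loss on its complement. Two questions therefore remain about the *sign* of the effect. **(1.a)** When does filling improve the unconditional accuracy? **(1.b)** How likely must the favorable event be? Two more concern *quantities*. **(2.a)** How do the step size, dimension and hyperedge size enter? **(2.b)** How large can the gain be?

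Our answers are as follows.

- **Sharp threshold.** In the same model and for the same update, filling helps if and only if the affinity exceeds a threshold that lies strictly inside its range (Theorem 1). For all step sizes to help, the probability of the favorable event must reach the accuracy of the raw features, and slightly more suffices (Theorem 2).
- **Location.** We locate the threshold for small steps, for high dimensions and for large hyperedges (Theorem 3).
- **Optimal gain.** For a node in many hyperedges of a large hypergraph, we prove an exponential error bound and compare it with a lower bound for all local classifiers (Theorem 4).

## 2 Related Work

**Self-supervised learning on hypergraphs.** The closest work is Kim et al. (2024), from which we take the data model, the update and the classifier. Later work uses HypeBoy as an empirical baseline (e.g., Li et al., 2026), and masked pretraining has been analyzed in other models (Pan et al., 2022; Zhang et al., 2026). We know of no earlier unconditional guarantee for the filling update.

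**When aggregation helps.** Neighborhood aggregation on ordinary graphs has been studied in contextual stochastic block models. Baranwal et al. (2021) show that it improves linear separability. Ma et al. (2022) obtain a degree condition for lower error by treating the aggregated feature as Gaussian. Luan et al. (2023) show that intermediate homophily can be harmful. Our setting differs in two ways: classes within a hyperedge remain dependent given the class of the target node, and the update depends nonlinearly on every feature in the hypergraph. We make no Gaussian approximation of the class mixture.

**Optimal local classification.** Wei et al. (2022) and Baranwal et al. (2023) derive optimal local rules on graphs. Wei et al. also show that linear propagation is competitive when features are not too informative. Theorem 4 is a result of this kind for hyperedges of arbitrary sizes.

**Tools.** The last step in the proof of Theorem 1 is an instance of the variation-diminishing principle (Karlin, 1968). We also use the monotone form of l'Hôpital's rule, Hoeffding's lemma and Le Cam's inequality.

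## 3 Setting and Theoretical Analysis

**Preliminaries.** A hypergraph has a node set $\mathcal V$ and a collection of subsets of $\mathcal V$, its hyperedges. Node $v_t$ carries a feature $\mathbf x_t\in\mathbb R^d$. We write $\mathbf 1$ for the all-ones vector and $x^+=\max(x,0)$. The standard normal distribution function and density are $\Phi$ and $\phi$.

### 3.1 Basic setting

The following model is that of Kim et al. (2024).

**Assumption 1 (Classes and features).** The nodes form two classes $C_1$ and $C_0$ of size $N$ each. Put $y_t=1$ on $C_1$ and $y_t=-1$ on $C_0$. The features are independent, with $\mathbf x_t\sim\mathcal N(y_t\mathbf 1/2,\mathbf I)$.

**Assumption 2 (Hyperedges).** Fix $\mathscr P\in[0,1]$. To draw a hyperedge $e$ of size $S$, where $2\le S\le N$, choose $\mathscr P$ or $1-\mathscr P$ by a fair coin. Then $|e\cap C_1|$ is binomial with $S$ trials and the chosen success probability. Given this count, the members are drawn uniformly within each class. The hyperedge is independent of the features.

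Fix $v_i\in C_1$ and condition on $v_i\in e$. The query $q=e\setminus\{v_i\}$ has $k=S-1$ nodes and summed feature $\mathbf s=\sum_{v_t\in q}\mathbf x_t$. The update is defined in two parts.

- **(F1)** The filling probability is $p=\exp(\mathbf x_i^\top\mathbf s)\big/\sum_{v_t\in\mathcal V}\exp(\mathbf x_t^\top\mathbf s)$.
- **(F2)** A gradient step of size $\gamma>0$ on $-\log p$, taken with respect to $\mathbf x_i$, gives $\mathbf z_i=\mathbf x_i+\gamma(1-p)\mathbf s$.

The Gaussian naive Bayes classifier assigns a vector $\mathbf z$ to $C_1$ when $\mathbf 1^\top\mathbf z>0$. The model depends on $\mathscr P$ only through the *affinity* $\theta=|2\mathscr P-1|$. With $m=\sqrt d/2$, the errors before and after filling are

$$R_0=\Phi(-m),\qquad R(\theta)=\Pr(\mathbf 1^\top\mathbf z_i\le0).$$

The second probability is over both the features and the hyperedge.

### 3.2 Hyperedge filling helps exactly above a threshold

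Our main result compares the two errors with no condition on the query.

**Theorem 1 (Sharp affinity threshold).** *Let $d\ge1$, $S\ge2$, $\gamma>0$ and $N\ge10S^2$. There is $\theta^*=\theta^*(d,S,\gamma,N)\in(0,1)$ such that*

$$R(\theta)>R_0\ \text{ for }\theta<\theta^*,\qquad R(\theta^*)=R_0,\qquad R(\theta)<R_0\ \text{ for }\theta>\theta^*.$$

*Proof.* See Appendix A.2. ∎

The requirement on $N$ involves neither the dimension nor the step size. Since $\theta^*>0$, filling is strictly harmful on an interval around $\mathscr P=1/2$, although the favorable event has probability at least $1/2$ there. The interval can be wide. For $S=2$, $d=4$, $\gamma=1$ and $N\to\infty$, Eq. (2) below shows that it is approximately $(0.11,0.89)$.

The threshold is not a consequence of monotonicity, because the error can increase with the affinity. For example, take $S=5$ and $\gamma=1/3$, and let $N\to\infty$ and then $d\to\infty$. The error tends to the probability that all four query nodes lie in $C_0$. This is $16/256$ at $\theta=0$ and $21/256$ at $\theta=1/2$.

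We next identify the role of $Q=\Pr(\mathbf 1^\top\mathbf s>0)$, the probability studied by Kim et al. (2024).

**Theorem 2 (Improvement at every step size).** *Let $N\ge S+2$.*

1. *If $\left(1-\frac1{N-S}\right)\frac{Q}{1-Q}\ge\frac{\Phi(m)}{1-\Phi(m)}$, then $R(\theta)<R_0$ for every $\gamma>0$.*
2. *If $Q<\Phi(m)$, then $R(\theta)>R_0$ for all sufficiently large $\gamma$.*

*Proof.* See Appendix A.3. ∎

Thus the benchmark for $Q$ is $\Phi(\sqrt d/2)$, up to a correction of order $1/(N-S)$.

### 3.3 Where the threshold lies

**Theorem 3 (Location of the threshold).** *Assume $N\ge10S^2$, and put $\bar\gamma=\min(\gamma,1)$.*

1. *(Small steps.) For $\gamma\le1$, with constants depending only on $d$ and $S$,*
$$(\theta^*)^2=\frac{(d+4)\gamma}{8}+O\!\left(\gamma^2+\frac1N\right).$$

2. *(High dimension.) Fix $S,\gamma,N$, and let $\Lambda=\frac18\left(1-\frac{((1-\gamma k)^+)^2}{1+\gamma^2k}\right)$. As $d\to\infty$,*
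$$\Lambda-\frac{k\bar\gamma}{N-S}-o(1)\ \le\ \frac1d\log\frac1{1-\theta^*}\ \le\ \Lambda+o(1).$$

3. *(Large hyperedges.) Fix $d$, and let $S\to\infty$ with $\gamma k\to\tau\in(0,\infty)$. If $\tau d\le8$, then $\theta^*\to0$. If $\tau d>8$, then $\theta^*$ tends to the unique solution in $(0,1)$ of*
$$\tfrac{1+\theta}2\,\Phi\big(m(1+\tau\theta)\big)+\tfrac{1-\theta}2\,\Phi\big(m(1-\tau\theta)\big)=\Phi(m).$$

*Proof.* See Appendix A.4. ∎

By part 1, every $\mathscr P\ne1/2$ benefits from a small step in a large hypergraph. In part 2 we have $\Lambda\ge\bar\gamma/8$ and $k/(N-S)\le1/20$, so the lower rate is positive. Hence a fixed step is harmful for every fixed $\mathscr P\in(0,1)$ once the dimension is large enough. Part 3 gives the critical step size $8/(d(S-1))$ for large hyperedges.

**Nodes of class $C_0$.** Exchanging the classes and negating all features preserves the model and $p$, and it negates $\mathbf z_i$. Every statement therefore holds unchanged for $v_i\in C_0$.

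## 4 Filling Many Hyperedges

Now let $v_i$ belong to $D$ hyperedges drawn independently under Assumption 2, with query sizes $k_1,\dots,k_D$. Starting from $\mathbf x_i$, take any fixed number of gradient steps on nonnegative combinations of their filling losses, holding the other features fixed. Let $\gamma_j$ be the total step size applied to the $j$-th loss. Let $R_\infty$ be the limiting error as $N\to\infty$ with all other parameters fixed.

As a benchmark, consider *local classifiers*. They see $\mathbf x_i$ and, for each query, both the features and the true classes of its members. Let $R^*$ be their least error, averaged over the two classes of $v_i$, in the limiting model where the queries are disjoint.

**Theorem 4 (Exponential and optimal gain).** *Let $0<\theta<1$, and put*

$$h=\operatorname{artanh}\theta,\qquad\kappa=\frac{\phi(m)}{\Phi(-m)},\qquad I=\sum_{j=1}^D\theta^2\min(1,k_j\theta^2).$$

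1. *If $\gamma_j\le\frac{m\theta^2}{\kappa(1+m^2+m^2k_j\theta^2)}$ for all $j$, then $R_\infty\le R_0\exp\big(-\frac12\kappa m\theta^2\sum_j\gamma_jk_j\big)$. If every $\gamma_j$ equals its upper bound, then $R_\infty\le R_0e^{-I/12}$.*
2. *For all step sizes, $R_\infty\ge R^*\ge\frac12R_0e^{-I/(1-\theta^2)}$.*
3. *If $\gamma_j=4h/(d\theta k_j)$ for all $j$, then $R_\infty\le R^*+\frac{(d+4)h^2}{2d^2\theta^2}\sum_j\frac1{k_j}$.*

*Proof.* See Appendix A.5. ∎

For $\theta$ bounded away from $1$, parts 1 and 2 show that filling attains the best local exponent up to a constant factor, uniformly in the dimension and the hyperedge sizes. By part 3, a single suitably weighted step approaches the optimal local error itself as the hyperedges grow.

## 5 Conclusion

We replaced the conditional guarantee for hyperedge filling by a necessary and sufficient condition, located the resulting threshold, and compared the gain with the best possible local gain. Like the original analysis, ours concerns updates of one node's representation and does not cover the training of a neural encoder. We have not determined whether Theorem 1 holds for all $N\ge S$, or whether $\theta^*$ is monotone in $\gamma$.

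## A Appendix

### A.1 Notation and auxiliary lemmas

Let $X_t=\mathbf 1^\top\mathbf x_t/\sqrt d\sim\mathcal N(y_tm,1)$. The component $\mathbf x_t^\perp$ orthogonal to $\mathbf 1$ is standard Gaussian and independent of $X_t$. Put

$$X=X_i,\qquad W=\sum_{v_t\in q}X_t,\qquad T=\sum_{v_t\in q}y_t,\qquad \xi_t=\langle\mathbf x_t^\perp,\mathbf s^\perp\rangle .$$

Then $\mathbf x_t^\top\mathbf s=X_tW+\xi_t$. The variable $X$ is independent of $(T,W)$, and $W\sim\mathcal N(mT,k)$ given $T$. We use $m\ge1/2$ throughout.

**The law of $T$.** Conditioning on $v_i\in e$ weights a hyperedge with $n$ members in $C_1$ by $n/N$. The identity $n\binom Sn=S\binom{k}{n-1}$ then gives the following description. There is a random sign $c$ with mean $\theta$, and given $c$, the variable $T$ is a sum of $k$ independent signs with mean $c\theta$. For $\theta=\tanh h<1$, this says

$$\Pr\nolimits_\theta(T=n)=\Pr\nolimits_0(T=n)\,\frac{\cosh(h(n+1))}{\cosh^Sh}.\tag{1}$$

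Let $U=|T+1|$ be the class imbalance of $e$. Its values are the nonnegative numbers among $S,S-2,\dots$. By (1), given $U$, we have $T+1=\pm U$ with probabilities $(1\pm U/S)/2$. This conditional law does not depend on $\theta$.

**Gain and harm.** The step corrects a mistake with probability $G$ and creates one with probability $H$, where

$$G=\Pr\big(0<-X<\gamma(1-p)W\big),\qquad H=\Pr\big(0<X<-\gamma(1-p)W\big).$$

Ties have probability zero, since $X+\gamma(1-p)W$ is a nonzero analytic function of the features. Hence $R_0-R=G-H$.

Let $G^\circ$ and $H^\circ$ be the same probabilities with $p$ replaced by $0$. Then

$$G^\circ-H^\circ=\mathbb E\,\Phi(m+\gamma W)-\Phi(m)=\mathbb E\,\Phi\!\left(\frac{m(1+\gamma T)}{\sqrt{1+\gamma^2k}}\right)-\Phi(m).\tag{2}$$

We write $\delta(U)$ and $\delta^\circ(U)$ for $G-H$ and $G^\circ-H^\circ$ computed conditionally on $U$. Neither depends on $\theta$.

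**Elementary bounds.** Set

$$\varepsilon=\frac1{N-S},\qquad L=4m^2k\bar\gamma,\qquad\eta=\Phi(m)-\Phi(m(1-\bar\gamma)),\qquad g(v)=\Phi(m+v)-\Phi(m).$$

The Mills inequality $\phi(w)/\Phi(-w)\ge w$ holds for all real $w$. Integrating it gives

$$\Phi(-w)\le e^{-(w^2-v^2)/2}\,\Phi(-v)\qquad(0\le v\le w).\tag{3}$$

The function $g$ is increasing and concave on $[0,\infty)$, with $g(0)=0$. Also $G^\circ=\mathbb E\,g(\gamma W^+)$ and $\mathbb E[W^+\mid T]\le mk+\sqrt{k/(2\pi)}\le2mk$. Under any law of $T$, we obtain

$$G^\circ\le\min\{R_0,\ g(2\gamma mk)\},\qquad G^\circ\le2k\eta,\qquad R_0\big(e^{m^2\bar\gamma/2}-1\big)\le\eta.\tag{4}$$

The first bound follows from $g\le R_0$ and Jensen's inequality. For the second, if $\gamma\le1$, use $g(2\gamma mk)\le2\gamma mk\phi(m)$ and $\eta\ge\gamma m\phi(m)$. If $\gamma>1$, use $R_0\le2\Phi(m)-1=2\eta$, which holds because $\Phi(1/2)>2/3$. The third follows from (3) with $w=m$ and $v=m(1-\bar\gamma)$.

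**Lemma 1 (Effect of the softmax).** *Let $N\ge S+2$. Conditionally on any value of $T$, and hence under any law of $T$,*

$$(1-\varepsilon)G^\circ\le G\le G^\circ,\qquad(1-\varepsilon)e^{-\varepsilon L}H^\circ\le H\le H^\circ.$$

*Proof.* The upper bounds hold because $0<1-p<1$. For the lower bounds, condition on $e$ and define

$$J_\pm=\{t:v_t\notin e,\ \pm X_t>0\},\qquad p_\pm=\frac{e^{\xi_i}}{e^{\xi_i}+\sum_{t\in J_\pm}e^{\xi_t}}.$$

Both $p_+$ and $p_-$ are independent of $(X,W)$. On $\{X<0<W\}$ we have $XW<0<X_tW$ for $t\in J_+$, so $p\le p_+$. Likewise $p\le p_-$ on $\{W<0<X\}$.

At least $N-S$ nodes of each class lie outside $e$. Since $\Phi(m)+\Phi(-m)=1$, the count $|J_\pm|$ is a sum of independent indicators with mean at least $N-S$. Given $\mathbf s^\perp$ and $J_\pm$, the variables $\xi_t$ with $t\in J_\pm\cup\{i\}$ are i.i.d. Therefore

$$\mathbb Ep_\pm=\mathbb E\frac1{1+|J_\pm|}=\int_0^1\mathbb E\,r^{|J_\pm|}\,dr\le\int_0^1e^{-(N-S)(1-r)}dr\le\varepsilon.\tag{5}$$

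By concavity, $G\ge\mathbb E\,g((1-p_+)\gamma W^+)\ge(1-\varepsilon)G^\circ$.

For the harm, let $r\in(0,1]$. A change of variables gives

$$\Pr(0<X<-r\gamma W)=r\int_0^\infty\phi(rx-m)\Pr(-\gamma W>x)\,dx.$$

Consider the probability density $\omega(x)=\phi(x-m)\Pr(-\gamma W>x)/H^\circ$ on $(0,\infty)$, and let $\bar x$ be its mean. Since $\phi(rx-m)\ge e^{-(1-r)mx}\phi(x-m)$, Jensen's inequality yields

$$\Pr(0<X<-r\gamma W)\ge r\,e^{-(1-r)m\bar x}H^\circ.\tag{6}$$

We now bound $\bar x$. We have $\Pr(-\gamma W>x)=\Phi(-(x/\gamma+mT)/\sqrt k)$. The Mills inequality and $T\ge-k$ give

$$\frac{\omega'(x)}{\omega(x)}\le m-x-\frac{x}{\gamma^2k}+\frac m\gamma=\frac{x_0-x}{\sigma^2},\qquad\sigma^2=\frac{\gamma^2k}{1+\gamma^2k},\quad x_0=m\Big(1+\frac1\gamma\Big)\sigma^2.$$

Thus $-1=\int_0^\infty x\,\omega'(x)\,dx\le(x_0\bar x-\bar x^2)/\sigma^2$, which implies $\bar x\le x_0+\sigma$. Both $x_0$ and $\sigma$ are at most $2mk\bar\gamma$, because $\sigma^2\le\min(1,\gamma^2k)$. Hence $m\bar x\le L$.

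Apply (6) with $r=1-p_-$. The function $u\mapsto(1-u)e^{-Lu}$ is convex and decreasing on $[0,1]$, so Jensen's inequality and (5) give $H\ge(1-\varepsilon)e^{-\varepsilon L}H^\circ$. ∎

For $\alpha\in\mathbb R$ and $x\ge0$, define

$$a_\alpha(x)=\Phi(\alpha+x)-\Phi(\alpha-x),\qquad b_\alpha(x)=2\Phi(\alpha)-\Phi(\alpha+x)-\Phi(\alpha-x).$$

**Lemma 2 (A monotone ratio).** *For $\alpha>0$, the function $xa_\alpha(x)/b_\alpha(x)$ is strictly increasing on $(0,\infty)$ and tends to $2/\alpha$ as $x\to0$.*

*Proof.* Drop the subscript. We have

$$a'(x)=2\phi(\alpha)e^{-x^2/2}\cosh\alpha x,\qquad b'(x)=2\phi(\alpha)e^{-x^2/2}\sinh\alpha x>0.$$

These formulas give the limit at $0$. They also give $(xa)'/b'=x\coth\alpha x+a/b'$, whose first term is strictly increasing.

For the second term, substitute $\sinh\alpha u=r\sinh\alpha x$ in $a(x)=\int_0^xa'(u)\,du$ to get

$$\frac{a(x)}{b'(x)}=\frac1\alpha\int_0^1e^{(x^2-u(r,x)^2)/2}\,dr.$$

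Here $u\le x$ and $\partial u/\partial x=\tanh(\alpha u)/\tanh(\alpha x)\le1$, so the integrand is nondecreasing in $x$.

Thus $(xa)'/b'$ is strictly increasing. The ratio $xa/b$ is its average over $(0,x)$ with weight $b'$, so it is strictly increasing too. ∎

**Lemma 3 (Single crossing with a margin).** *Let $U<U'$ be possible imbalances. If $\delta^\circ(U)\ge-\eta/S$, then $\delta^\circ(U')>\eta/S$.*

*Proof.* Put $\alpha=m(1-\gamma)/\sqrt{1+\gamma^2k}$ and $\beta=m\gamma/\sqrt{1+\gamma^2k}$. By (2) and the law of $T$ given $U$,

$$\delta^\circ(U)=\frac U{2S}a_\alpha(\beta U)-\frac12b_\alpha(\beta U)-\big(\Phi(m)-\Phi(\alpha)\big).$$

We claim that $\delta^\circ(U)=U\Psi(U)-K(U)$, where $K\ge\eta$ is nonincreasing, and $\Psi(U')\ge\Psi(U)$ whenever $\Psi(U)>0$.

If $\gamma<1$, then $0<\alpha\le m(1-\gamma)$. Take $K=\Phi(m)-\Phi(\alpha)\ge\eta$, $\Psi(0)=0$, and

$$\Psi(U)=\frac{a_\alpha(\beta U)}2\left(\frac1S-\beta\,\frac{b_\alpha(\beta U)}{\beta U\,a_\alpha(\beta U)}\right)\qquad(U>0).$$

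The first factor is positive and increasing. The second is increasing by Lemma 2.

If $\gamma\ge1$, then $\alpha\le0$. Take the increasing function $\Psi(U)=a_\alpha(\beta U)/(2S)$, and

$$K(U)=\Phi(m)-\tfrac12\big[\Phi(\alpha+\beta U)+\Phi(\alpha-\beta U)\big].$$

The bracket is at most $1$, so $K\ge\eta$. It is nondecreasing because $\phi(\alpha+x)\ge\phi(\alpha-x)$ for $x\ge0$. This proves the claim.

The hypothesis now reads $U\Psi(U)\ge K(U)-\eta/S>0$. So $0<U\le S-2$ and $U'/U\ge S/(S-2)$. Consequently

$$\delta^\circ(U')\ge\frac S{S-2}\Big(K(U)-\frac\eta S\Big)-K(U)=\frac{2K(U)-\eta}{S-2}>\frac\eta S.\qquad∎$$

### A.2 Proof of Theorem 1

We show that $\delta$ changes sign at most once, settle the cases $\theta=0$ and $\theta=1$, and then average over $U$. The assumption $N\ge10S^2$ gives

$$\varepsilon\le\frac1{38},\qquad\frac{10k\varepsilon}{1-\varepsilon}=\frac{10(S-1)}{N-S-1}\le\frac1S.\tag{7}$$

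**Step 1: If $\delta(U)\ge0$ and $U'>U$, then $\delta(U')>0$.**

Condition on $U$. Since $H\le G$, Lemma 1 gives $H^\circ\le G^\circ e^{\varepsilon L}/(1-\varepsilon)$.

We have $\varepsilon L=8k\varepsilon\cdot m^2\bar\gamma/2$ with $8k\varepsilon\le1$. Convexity of the exponential and (4) give

$$G^\circ(e^{\varepsilon L}-1)\le8k\varepsilon\,R_0\big(e^{m^2\bar\gamma/2}-1\big)\le8k\varepsilon\eta.$$

Using $G^\circ\le2k\eta$ and (7), we get

$$-\delta^\circ(U)\le\frac{G^\circ(e^{\varepsilon L}-1)+\varepsilon G^\circ}{1-\varepsilon}\le\frac{10k\varepsilon}{1-\varepsilon}\,\eta\le\frac\eta S.$$

Lemma 3 yields $\delta^\circ(U')>\eta/S$. Applying Lemma 1 and (4) at $U'$, we conclude that $\delta(U')\ge\delta^\circ(U')-2k\varepsilon\eta>0$.

**Step 2: $R(0)>R_0$.**

Let $G_n$ and $H_n$ be the gain and harm given $T=n$. At $\theta=0$ the law of $T$ is symmetric, so it suffices to prove $H_{-n}>G_n$ for every $n$.

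Start from the model with $T=-n$ and negate all features. This preserves $p$ and turns the harm event into the gain event

$$\mathcal A=\{0<-X<\gamma(1-p)W\}.$$

After negation, $(k+n)/2$ query nodes have mean $\mathbf 1/2$, the node $v_i$ has mean $-\mathbf 1/2$, and each mean is still held by $N$ nodes. Up to relabeling, this is the model with $T=n$ after two changes:

- One node of $C_0$ outside $e$ has its feature translated by $\mathbf 1$.
- The mean of $X$ is changed from $m$ to $-m$.

On $\mathcal A$ we have $W>0$. The first change thus increases the softmax denominator and $1-p$, so it can only enlarge $\mathcal A$. The second multiplies the density on $\mathcal A$ by $e^{-2mX}>1$. As $\mathcal A$ has positive probability, $H_{-n}>G_n$.

**Step 3: $R(1)<R_0$, that is, $\delta(S)>0$.**

Here $T=k$. With $\rho=(1+\gamma k)/\sqrt{1+\gamma^2k}>1$, we have $\delta^\circ(S)=g(m(\rho-1))$. By (3), $m^2\ge1/4$ and $1-e^{-x}\ge x/(1+x)$,

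$$\delta^\circ(S)\ge R_0\,\frac{\rho^2-1}{\rho^2+7}.\tag{8}$$

*Case $\gamma k\le1$.* Then $\rho\ge\sqrt{1+\gamma k}\ge1+\frac25\gamma k$. Concavity and (4) give $\delta^\circ(S)\ge\frac15g(2\gamma mk)\ge G^\circ/5$. By Lemma 1, $\delta(S)\ge(\frac15-\varepsilon)G^\circ>0$.

*Case $\gamma k>1$ and $k\ge2$.* Then $(1+\gamma k)^2\ge2+2\gamma^2k$, so $\rho^2\ge2$. By (8), $\delta^\circ(S)\ge R_0/9$. Hence $\delta(S)\ge(\frac19-\varepsilon)R_0>0$.

*Case $k=1$ and $\gamma>1$.* Now $\rho^2-1\ge1/\gamma$, so (8) gives $\delta^\circ(S)\ge R_0/(9\gamma)$. We need a bound on $G^\circ-G$ that also decays in $\gamma$.

Put $\ell=\|\mathbf s^\perp\|^2$. The query node contributes at least $e^\ell$ to the softmax denominator. Hence, on $\{X<0<W\}$,

$$\frac p{1-p}\le V:=\frac{e^{\xi_i}}{e^\ell+\sum_{t\in J_+}e^{\xi_t}},$$

and $V$ is independent of $(X,W)$.

Given $\mathbf s^\perp$ and $J_+$, the variables $\xi_t$ appearing in $V$ are independent $\mathcal N(0,\ell)$. Dropping the sum bounds the conditional mean of $V$ by $e^{-\ell/2}$. With $n=|J_+|$, the AM–GM inequality applied to the denominator bounds it also by

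$$\frac1{n+1}\exp\left(\frac\ell2-\frac\ell{n+1}+\frac{n\ell}{2(n+1)^2}\right)\le\frac{e^{\ell/2}}{n+1}.$$

The geometric mean of the two bounds is $(n+1)^{-1/2}$. By (5) and Jensen's inequality, $\mathbb EV\le\sqrt\varepsilon<1/6$.

An outcome counted in $G^\circ$ but not in $G$ satisfies $0<-X<\gamma W\le-X(1+V)$. The density of $W$ is at most $1/\sqrt{2\pi}$. By (3), $\mathbb E(-X)^+=\int_0^\infty\Phi(-m-v)\,dv\le R_0\sqrt{\pi/2}$. Therefore

$$G^\circ-G\le\frac{\mathbb E(-X)^+\;\mathbb EV}{\gamma\sqrt{2\pi}}\le\frac{R_0}{12\gamma}.$$

Since $H\le H^\circ$, we obtain $\delta(S)\ge R_0/(9\gamma)-R_0/(12\gamma)>0$.

**Step 4: Averaging over the imbalance.**

Let $U_0$ be the least imbalance with $\delta(U_0)\ge0$. It exists by Step 3. We have $\delta<0$ below $U_0$ and, by Step 1, $\delta>0$ above $U_0$. By Step 2, at least one imbalance lies below $U_0$.

By (1), $R_0-R(\tanh h)$ has the same sign as

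$$F(h)=\sum_u\Pr\nolimits_0(U=u)\,\delta(u)\,\frac{\cosh hu}{\cosh hU_0}.$$

For $h>0$, the logarithmic derivative of the last ratio is $u\tanh hu-U_0\tanh hU_0$, which has the sign of $u-U_0$. So every term with $u\ne U_0$ is strictly increasing in $h$, and hence so is $F$.

Step 2 gives $F(0)<0$. Since $R$ is a polynomial in $\theta$, Step 3 gives $F(h)>0$ for large $h$. Thus $F$ has exactly one zero $h^*\in(0,\infty)$, and $\theta^*=\tanh h^*$ has the stated properties. ∎

### A.3 Proof of Theorem 2

**First statement.** Since $X$ and $W$ are independent,

$$G^\circ=R_0\,Q\,\Pr\big(|X|<\gamma|W|\ \big|\ X<0<W\big),$$

$$H^\circ=(1-R_0)(1-Q)\Pr\big(|X|<\gamma|W|\ \big|\ W<0<X\big).$$

We show that the first conditional probability exceeds the second.

The ratio $\phi(x+m)/\phi(x-m)=e^{-2mx}$ is strictly decreasing. So at every positive point, the distribution function of $|X|$ given $X<0$ strictly exceeds that given $X>0$.

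It remains to show that $|W|$ given $W>0$ stochastically dominates $|W|$ given $W<0$. This follows if $f(w)/f(-w)$ is nondecreasing, where $f$ is the density of $W$. For $\theta=1$ the ratio is $e^{2mw}$. For $\theta<1$, by (1), it is the average of

$$\frac{\Pr(T=n)}{\Pr(T=-n)}=\frac{\cosh(h(n+1))}{\cosh(h(n-1))}$$

under weights proportional to $\Pr(T=-n)\,e^{-m^2n^2/(2k)}e^{mnw/k}$. The displayed function is nondecreasing in $n$. The derivative of its average in $w$ is $m/k$ times its covariance with $n$, which is therefore nonnegative.

Consequently

$$\frac{G^\circ}{H^\circ}>\frac{R_0\,Q}{(1-R_0)(1-Q)}\ge\frac1{1-\varepsilon},$$

where the last inequality is the hypothesis. Lemma 1 gives $G-H\ge(1-\varepsilon)G^\circ-H^\circ>0$.

**Second statement.** The factor $1-p$ is positive and does not depend on $\gamma$. By dominated convergence, $R(\theta)\to1-Q>R_0$ as $\gamma\to\infty$. ∎

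### A.4 Proof of Theorem 3

Lemma 1 implies

$$\big|(R_0-R)-(G^\circ-H^\circ)\big|\le\varepsilon(1+L)(G^\circ+H^\circ).\tag{9}$$

**First statement.** We have $G^\circ+H^\circ\le\gamma\,\mathbb E|W|=O(\gamma)$. The law of $T$ gives

$$\mathbb EW=mk\theta^2,\qquad\mathbb EW^2=k\big(1+m^2+m^2(k-1)\theta^2\big).$$

Expanding (2) to second order and using (9), we get, uniformly in $\theta$,

$$\frac{R_0-R(\theta)}{\phi(m)\,mk\gamma}=\theta^2-\frac\gamma2\big(1+m^2+m^2(k-1)\theta^2\big)+O\!\left(\gamma^2+\frac1N\right).$$

The left side vanishes at $\theta^*$. This first gives $(\theta^*)^2=O(\gamma+1/N)$. Substituting back gives $(\theta^*)^2=\gamma(1+m^2)/2+O(\gamma^2+1/N)$, as claimed.

**Second statement.** Work at $\theta=\theta^*$, and put

$$\nu=\frac{1-\theta^*}2,\qquad R_\pm=\Phi\!\left(-\frac{m(1\pm\gamma k)}{\sqrt{1+\gamma^2k}}\right).$$

With $p$ replaced by $0$, the error given $T=\pm k$ is $R_\pm$, and the error given any $T$ is at most $R_-$. Moreover,

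$$\Pr(T\ne k)\le S\nu,\qquad\Pr(T=-k)\ge\nu(1-\nu)^k\ge2^{-k}\nu.$$

Lemma 1 and $G^\circ\le R_0$ give

$$R_0=R(\theta^*)\le R_++S\nu R_-+\varepsilon R_0.$$

Given $T=-k$, we have $H^\circ\ge R_--R_0$. So Lemma 1 also gives

$$R_0\ge G=H\ge(1-\varepsilon)e^{-\varepsilon L}\,2^{-k}\nu\,(R_--R_0).$$

As $d\to\infty$, Gaussian tail asymptotics give $R_+/R_0\to0$ and $d^{-1}\log(R_-/R_0)\to\Lambda>0$. Since $\varepsilon L=dk\bar\gamma/(N-S)$, the two inequalities become

$$e^{-\Lambda d-o(d)}\le\nu\le e^{-(\Lambda-k\bar\gamma/(N-S))d+o(d)}.$$

**Third statement.** Fix $\theta\in(0,1]$. Given $c$, the variable $\gamma W$ has mean $\gamma km\theta c$ and variance at most $\gamma^2k(1+m^2)\to0$. Also $\varepsilon\to0$, and $L$ is bounded. With $x=m\tau\theta$, Eqs. (2) and (9) give

$$R_0-R(\theta)\ \longrightarrow\ \frac{\theta a_m(x)-b_m(x)}2=\frac{b_m(x)}{2m\tau}\left(\frac{xa_m(x)}{b_m(x)}-m\tau\right).$$

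By Lemma 2, the bracket increases strictly in $\theta$, starting from $2/m-m\tau$.

If $\tau d\le8$, then $2/m-m\tau\ge0$, so the limit is positive for every $\theta>0$. Theorem 1 forces $\theta^*\to0$.

If $\tau d>8$, the limit is negative near $0$. It is positive at $\theta=1$, because $a_m(x)-b_m(x)=2g(x)>0$. It therefore changes sign exactly once, at the solution of the stated equation. Theorem 1 forces $\theta^*$ to converge to that solution. ∎

### A.5 Proof of Theorem 4

We give the quantities of the $j$-th hyperedge the subscript $j$. Every iterate has norm at most $\|\mathbf x_i\|+\sum_j\gamma_j\|\mathbf s_j\|$, which is bounded in probability. Each softmax denominator tends to infinity in probability, by the law of large numbers for the nodes outside the hyperedges. Hence all filling probabilities along the trajectory tend to $0$.

The queries are also disjoint with probability tending to $1$. Therefore

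$$R_\infty=\mathbb E\,\Phi\Big(-m-\sum_j\gamma_jW_j\Big),\tag{10}$$

where the triples $(c_j,T_j,W_j)$ are independent and distributed as in Appendix A.1. This is the error of a local classifier, so $R_\infty\ge R^*$.

**First statement.** Log-concavity of $\Phi$ gives $\Phi(-m-v)\le R_0e^{-\kappa v}$ for all real $v$. Thus $R_\infty\le R_0\prod_j\mathbb Ee^{-\kappa\gamma_jW_j}$.

Hoeffding's lemma states that $\log\mathbb Ee^{\lambda Y}\le\lambda\mathbb EY+\lambda^2/2$ for a random sign $Y$ and real $\lambda$. Apply it to the signs in $T_j$ given $c_j$, and then to $c_j$. Together with the Gaussian noise in $W_j$, this gives

$$\log\mathbb Ee^{-\lambda W_j}\le-\lambda mk_j\theta^2+\frac{\lambda^2k_j}2\big(1+m^2+m^2k_j\theta^2\big).$$

For $\lambda=\kappa\gamma_j$ in the stated range, the right side is at most $-\frac12\kappa\gamma_jmk_j\theta^2$. At the upper end of the range, this equals

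$$-\frac{k_j\theta^4}{2(m^{-2}+1+k_j\theta^2)}\le-\frac{k_j\theta^4}{2(5+k_j\theta^2)}\le-\frac{\theta^2\min(1,k_j\theta^2)}{12}.$$

Summing over $j$ proves both bounds.

**Second statement.** The variable $X$ and the class sums of the queries form a sufficient statistic for $y_i$. Let $\Pi_\pm$ be the law of the vector of class sums given $y_i=\pm1$. This is the law of $\pm(T_1,\dots,T_D)$. Then

$$R^*=\frac12\sum_{\mathbf n}\int\min\big\{\phi(x-m)\Pi_+(\mathbf n),\ \phi(x+m)\Pi_-(\mathbf n)\big\}\,dx\ \ge\ R_0\sum_{\mathbf n}\min\{\Pi_+(\mathbf n),\Pi_-(\mathbf n)\},$$

since a minimum of products is at least the product of the minima.

Le Cam's inequality states that $\sum\min(\Pi_+,\Pi_-)\ge\frac12\big(\sum\sqrt{\Pi_+\Pi_-}\big)^2$. Hence $R^*\ge\frac12R_0\prod_jB_{k_j}^2$, where by (1),

$$B_k=\sum_n\sqrt{\Pr(T=n)\Pr(T=-n)}=\frac{\mathbb E_0\sqrt{\cosh^2(hT)+\sinh^2h}}{\cosh^{k+1}h}.$$

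Here $\mathbb E_0$ is the expectation at $\theta=0$, so $\mathbb E_0\cosh(hT)=\cosh^kh$. Jensen's inequality for the convex function $u\mapsto\sqrt{u^2+\sinh^2h}$ gives

$$B_k^2\ge1-\theta^2+\theta^2(1-\theta^2)^k\ge1-\theta^2\min(1,k\theta^2).$$

The claim follows from $1-u\ge e^{-u/(1-\theta^2)}$ for $0\le u\le\theta^2$.

**Third statement.** Reveal to the classifier the sign $\sigma_j=y_ic_j$ of the class favored by each hyperedge. This can only lower the optimal error. Given these signs, the queries carry no further information about $y_i$, and the posterior log-odds are $2mX+2h\sum_j\sigma_j$. Hence

$$R^*\ge\mathbb E\,\Phi\Big(-m-\frac hm\sum_jc_j\Big).\tag{11}$$

With $\gamma_j=h/(m^2\theta k_j)$, the conditional mean of $\sum_j\gamma_jW_j$ given $(c_j)$ is exactly $\frac hm\sum_jc_j$. Its conditional variance is at most

$$\sum_j\gamma_j^2k_j(1+m^2)=\frac{4(d+4)h^2}{d^2\theta^2}\sum_j\frac1{k_j}.$$

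Since $|\Phi''|\le1/4$, Taylor's theorem bounds the difference between (10) and the right side of (11) by one eighth of this quantity. ∎
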